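# Minimax Regret of Combinatorial Bayesian Optimization with Gaussian Random Mappings and Isotropic Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box function of $m$ Boolean variables can be optimized by mapping its $N=2^m$ inputs into a polytope in $\mathbb R^d$ with a random matrix and running Bayesian optimization there. The aim is to avoid combinatorial explosion, but the regret bound originally given for this method still grows as $\sqrt N$. In this paper we ask what the best possible guarantee is. We consider a Gaussian random matrix and any isotropic kernel that is a scale mixture of Gaussians, such as a Matérn or squared exponential kernel. The norm bound and the misspecification level are arbitrary, provided that the resulting class of objectives contains the $m$ coordinate functions. We prove that, with high probability, the minimax regret over every such class is linear up to a horizon $\exp((m-d)/\mathrm{polylog}\,m)$. For a fixed ratio $d/m\in(0,1)$ this horizon is $N^{\Omega(1)}$, even at $d=0.99m$. Conversely, a suitable class of this form has regret $\exp(O((m-d)\log m))\sqrt{T\log T}$. Up to logarithmic factors, the exponent is therefore the number of dimensions that the mapping removes.

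## 1 Introduction

Bayesian optimization chooses where to evaluate an expensive function by consulting a surrogate, usually a Gaussian process. Many applications have combinatorial inputs, and dedicated surrogates have been designed for them [Baptista and Poloczek, 2018; Oh et al., 2019].

Kim, Choi and Cho [2022] proposed a simpler route. They encode a combination as a Boolean vector, multiply it by a random $d\times m$ matrix, and fit a Matérn surrogate on the resulting polytope. The hope is that a low-distortion map retains the structure of the problem while lowering its dimension. Their regret bound has order $\sqrt{NT\log(NT)}$, which is uninformative until the budget exceeds the number of combinations. They expected specific kernels to give tighter bounds and left this open.

The question has two sides. A model must be small enough to be optimized quickly, and large enough to contain the objectives of interest. We impose a very weak requirement of the second kind: the model must contain the objectives that read a single input bit. For Gaussian matrices and isotropic kernels, we show that this requirement alone brings the explosion back.

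**Contributions.** Write $n=m-d$ for the number of dimensions removed. For Gaussian matrices and isotropic kernels, we prove that the worst-case regret over any such model is linear for $\exp(n/\mathrm{polylog}\,m)$ rounds (Theorem 1). This holds for every algorithm, and for hyperparameters and misspecification levels chosen after seeing the matrix. We give an upper bound whose exponent matches up to logarithmic factors (Theorem 2). The main tool is a quantitative obstruction to inverting the mapping by polynomials (Lemma 2).

## 2 Related Work

Random linear embeddings entered Bayesian optimization through Wang et al. [2016], who studied continuous objectives of low effective dimension. Kim et al. [2022] applied them to combinatorial spaces. Deshwal et al. [2023] use dictionary embeddings and prove a regret bound when the objective is sampled from a Gaussian process on the embedded space. They report that Gaussian projections perform poorly, and attribute this to the fact that such projections preserve cardinality. These analyses assume that the objective fits the embedded model, and do not quantify the cost of that assumption.

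Regret upper bounds for balls in a reproducing kernel Hilbert space (RKHS) go back to Srinivas et al. [2010], and Bogunovic and Krause [2021] allow misspecification. Scarlett et al. [2017] prove lower bounds by hiding narrow bumps in a ball. Ma and Scarlett [2026] give a general lower bound in terms of information gain. Du et al. [2020] and Lattimore et al. [2020] show how misspecification can conceal the tails of such bumps. We use both of these hiding arguments. The additional task here is to prove that every admissible model contains the bumps, however its parameters are chosen.

Our obstruction is a dual certificate against low-degree polynomials, in the spirit of Sohn and Wein [2025]. Fu et al. [2026] construct such certificates recursively for the spiked Wigner model. Those works bound the error in noisy estimation problems. We need an exponentially small error floor with a nearly exact rate, including when $d>m/2$ and linear programming already decodes a typical input [Donoho and Tanner, 2010]. The algebraic starting point, in Lemma 1(b), is an elementary fact from zonotopal algebra [Postnikov et al., 1999; Holtz and Ron, 2011].

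## 3 Combinatorial Bayesian Optimization

Let $\mathcal C=\{-1,1\}^m$ and $N=2^m$. Using $\{0,1\}^m$ instead only translates and rescales the embedded points. In round $t$, an algorithm selects $b^{(t)}\in\mathcal C$ and observes $f(b^{(t)})$ plus independent $\mathcal N(0,\sigma^2)$ noise. The minimax regret of a class $\mathcal F$ is

$$\mathcal R_T(\mathcal F)=\inf_{\text{algorithm}}\ \sup_{f\in\mathcal F}\ \mathbb E\sum_{t=1}^T\big(f(b^{(t)})-\min f\big).$$

The mapping is $b\mapsto Rb$, where $R\in\mathbb R^{d\times m}$ and $1\le d<m$. Unless stated otherwise, the entries of $R$ are independent $\mathcal N(0,1/d)$ variables. We write $n=m-d$, and $V$ for the row space of $R$.

We call a kernel *isotropic* if

$$k(x,x')=\int e^{-s|x-x'|^2/2}\,\nu(ds)$$

for a finite positive measure $\nu$ on $[0,\infty)$. These are the continuous radial kernels that are positive definite in every dimension [Schoenberg, 1938]. They include the Matérn, squared exponential and rational quadratic kernels with any amplitude and any single lengthscale.

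For a norm bound $B\ge0$ and a misspecification level $\varepsilon\ge0$, define

$$\mathcal F=\Big\{f:\mathcal C\to[-1,1]\ :\ \max_b|f(b)-g(Rb)|\le\varepsilon\text{ for some }g\text{ with }\|g\|_k\le B\Big\}.$$

We call $\mathcal F$ *admissible* if $k$ is isotropic and $\mathcal F$ contains the coordinate functions $b\mapsto b_j$ for $j=1,\dots,m$. Every isotropic model that covers the linear objectives bounded by one is admissible. A bound on expected regret that assumes only $f\in\mathcal F$ cannot be smaller than $\mathcal R_T(\mathcal F)$.

**Parameters.** Fix $\delta\in(0,1)$ and a sufficiently large absolute constant $C_0$. Set

$$L=\Big\lceil\frac{C_0}{\delta}\min\Big\{\ln(3m),\frac{m^2}{dn}\Big\}\Big\rceil,\qquad D=\Big\lfloor\frac n{L^{36}}\Big\rfloor,\qquad\rho=\frac n{L^2m}.\tag{1}$$

Whenever these parameters are used, we assume $D\ge3$. Since $L\ge C_0\delta^{-1}\ln(em/n)$, we have $\rho\ge2^{-L}$. Expectations over $b$ are uniform on $\mathcal C$, $\theta$ denotes a standard Gaussian vector in $\mathbb R^d$, and $C$ denotes absolute constants that do not depend on $C_0$.

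## 4 Random Mapping and Left Inverse

A surrogate that reproduces a coordinate function must invert the mapping. Smooth surrogates behave like polynomials, so we first study polynomial left inverses. For a multilinear polynomial $U(z)=\sum_SU_Sz^S$, independence of the bits gives

$$\mathbb E_b\big[U(b)e^{\langle v,b\rangle}\big]=U(\tanh v)\prod_j\cosh v_j,\tag{2}$$

where $\tanh$ acts coordinatewise. Hence, if $U(\tanh v)=O(|v|^p)$ as $v\to0$ in $V$, then $U(b)$ is orthogonal to every polynomial in $Rb$ of degree less than $p$.

**Lemma 1.** *The following hold for Lebesgue-almost every $R$.*

*(a) If $2n\le m$, every function of $2n$ coordinates of $b$ equals a polynomial in $Rb$ of degree at most $3n$ on $\mathcal C$.*

*(b) No coordinate of $b$ equals a polynomial in $Rb$ of degree at most $n+1$ on $\mathcal C$.*

*Proof.* We may assume that all $d\times d$ minors of $R$ are nonzero.

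(a) Split the given coordinates into sets $S_1,S_2$ of size $n$. Multiplying $Rb$ by the inverse of the submatrix on the columns outside $S_2$ produces $y=b_{S_1}+Ab_{S_2}$, where $A$ is a rational function of $R$. Evaluate the $4^n$ monomials $y^\beta$ with $\beta\in\{0,1,2,3\}^n$ at the $4^n$ values of $(b_{S_1},b_{S_2})$. The determinant of this matrix is rational in $R$. When $A=2I$, the matrix is a tensor power of an invertible Vandermonde matrix. The determinant is therefore nonzero almost everywhere.

(b) Any $d$ coordinates span the linear forms on $V$. By induction on $r$, the square-free monomials of degree $r$ thus span all forms of degree $r$ on $V$, for $r\le n+1$. Choose $h\perp V$ with $h_1\ne0$ and start from $U(z)=\langle h,z\rangle$. For $r=2,\dots,n+1$ in turn, subtract a multilinear form of degree $r$ that cancels the degree-$r$ term of $U(\tanh v)$ on $V$. By (2), the result is orthogonal to all polynomials in $Rb$ of degree at most $n+1$. However, $\mathbb E_b[U(b)b_1]=h_1\neq0$. The other coordinates are treated in the same way. ∎

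Lemma 1(b) does not exclude very accurate approximate inverses. To do that, we need a certificate $U$ with controlled coefficients. Define

$$\|U\|_\rho^2=\sum_S\rho^{|S|}|U_S|^2.$$

**Lemma 2.** *With probability at least $1-\delta/10$, there is a real multilinear polynomial $U$, determined by $V$, such that*

$$U_{\{1\}}=1,\qquad\|U\|_\rho\le1,\qquad U(\tanh v)=O(|v|^{D+1})\ \text{ on }V.$$

*Proof.* The space $V$ has the same law as the kernel of an $n\times m$ standard Gaussian matrix. We rewrite monomials in $v$ as multilinear polynomials in $z=\tanh v$. Each step eliminates one coordinate and uses two rows of that matrix.

*Step 1: a scalar identity.* Let $G$ consist of the Taylor terms of $x/\sinh x$ of degree less than $L$. Its coefficients are at most $1$ in absolute value. Put

$$a(x)=G(x)\cosh x=\sum_la_lx^l,\qquad c(x)=x-G(x)\sinh x=\sum_lc_lx^l.$$

Then

$$x=a(x)\tanh x+c(x),\qquad a_0=1,\qquad c_l=0\ \text{ for }l\le L.\tag{3}$$

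Both $|a_l|$ and $|c_l|$ are at most $\sum_{j\le\min(l,L)}1/(l-j)!$. For these $j$ we have $l!/(l-j)!^2\le\binom ljj!\le(2L)^l$. Hence $l!\,a_l^2$ and $l!\,c_l^2$ are at most $(l+1)^2(2L)^l\le(8L)^l$. With $\Lambda=1/(16L)$, this gives

$$\sum_l(\rho a_l^2+c_l^2)\,l!\,\Lambda^l\le2\rho+2^{-L}\le3\rho.\tag{4}$$

*Step 2: weights.* For a multi-index $\alpha$, let

$$W(\alpha)=\prod_{j:\,\alpha_j\ge1}3\rho\,\alpha_j!\,\Lambda^{\alpha_j-1}.$$

Increasing $\alpha_j$ by one multiplies $W$ by $3\rho$ if $\alpha_j=0$, and by at most $2\alpha_j\Lambda$ otherwise. When $|\alpha|\le D$, these factors sum over $j$ to at most $3\rho m+2D\Lambda\le n\Lambda/8$. Iterating, we obtain

$$\sum_{|\beta|=u}\frac{u!}{\beta!}W(\alpha+\beta)\le(n\Lambda/8)^uW(\alpha)\qquad\text{if }|\alpha|+u\le D.\tag{5}$$

*Step 3: elimination.* We prove the following claim.

> Let $J\subseteq[m]$, let $\alpha$ be a multi-index on $J$, and let $|\alpha|\le q\le D$. Let $H$ be a standard Gaussian matrix with columns indexed by $J$ and with $n'\ge n/2+4q-2|\alpha|$ rows. Then there is a complex multilinear polynomial $Y$ in $(z_j)_{j\in J}$, depending measurably on $H$, such that $Y(\tanh v)=v^\alpha+O(|v|^{q+1})$ on $\ker H$ and $\mathbb E\|Y\|_\rho^2\le W(\alpha)$.

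We use induction on $|J|$. If $\alpha=0$, take $Y=1$. Otherwise choose $j$ with $r=\alpha_j\ge1$, and let $\alpha'$ and $v'$ be the restrictions of $\alpha$ and $v$ to $J\setminus\{j\}$.

Rotate the rows of $H$, using only column $j$, so that this column becomes $(-\chi,0,\dots,0)^\top$. Here $\chi^2$ is chi-squared with $n'$ degrees of freedom. The other columns remain standard Gaussian and are independent of $\chi$. On those columns, call the first two rows $g_1,g_2$ and the remaining matrix $H'$. With $\gamma=g_1+\mathrm ig_2$, every $v\in\ker H$ satisfies

$$v'\in\ker H',\qquad v_j=\langle\gamma,v'\rangle/\chi.\tag{6}$$

The row $g_2$ contributes zero to (6). We include it because it makes the monomials $\gamma^\beta$ orthogonal, with $\mathbb E|\gamma^\beta|^2=2^{|\beta|}\beta!$.

Apply (3) to one factor $v_j$ of $v^\alpha$, and then substitute (6). Writing $u=r-1+l$, we get

$$v^\alpha=\sum_l(a_lz_j+c_l)\,\chi^{-u}\sum_{|\beta|=u}\frac{u!}{\beta!}\,\gamma^\beta\,(v')^{\alpha'+\beta}\qquad\text{on }\ker H.$$

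Discard the terms of order above $q$, counting $z_j$ as having order one. Replace each remaining monomial in $v'$ by its inductive representation built from $H'$. Use the cutoff $q-1$ in terms containing $z_j$, and the cutoff $q$ in the others. In both cases $4q-2|\alpha|$ falls by at least two, because $c_0=c_1=0$, so $H'$ has enough rows. This defines a multilinear polynomial $Y$ with the required expansion.

Terms with and without $z_j$ are orthogonal in $\|\cdot\|_\rho$. Terms with different $\beta$ are orthogonal in expectation, since $\chi$, $\gamma$ and $H'$ are independent. For the retained terms $u\le q$ and $n'-2u\ge n/2$, so

$$\mathbb E\chi^{-2u}=\frac1{(n'-2)(n'-4)\cdots(n'-2u)}\le(2/n)^u.$$

Using (5), then $u!\le2^u(r-1)!\,l!$, and then (4), we find

$$
\begin{aligned}
\mathbb E\|Y\|_\rho^2&\le W(\alpha')\sum_l(\rho a_l^2+c_l^2)\,u!\,(\Lambda/2)^u\\
&\le W(\alpha')\,(r-1)!\,\Lambda^{r-1}\cdot3\rho\ \le\ W(\alpha).
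\end{aligned}
$$

This proves the claim.

*Step 4: the certificate.* Apply Step 3 to $v_1$ with $J=[m]$, $n'=n$ and $q=D$. The coefficient of $z_1$ in the resulting $Y$ is $a_0=1$, because representations of nonconstant monomials have no constant term.

By (6), a second representation of $v_1$ is $Y'=\chi^{-1}\sum_{j\ne1}\gamma_jY_j$, where $Y_j$ represents $v_j$ using $H'$ and the cutoff $D$. This polynomial does not involve $z_1$, and $\mathbb E\|Y'\|_\rho^2\le12\rho m/n=12/L^2$.

Thus $U=\operatorname{Re}(Y-Y')$ satisfies the coefficient condition and the vanishing condition, and $\mathbb E\|U\|_\rho^2\le30/L^2$. Replace $U$ by the polynomial of least norm that satisfies these two conditions, which depends only on $V$. Markov's inequality completes the proof. ∎

## 5 Regret Analysis

We state the two main theorems before giving their proofs.

**Theorem 1.** *Let $R$ be Gaussian, let $\delta\in(0,1)$, and suppose that $D$ in (1) is at least $3$. With probability at least $1-\delta$ over $R$, every admissible class $\mathcal F$ satisfies*

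$$\mathcal R_T(\mathcal F)\ge T/6\qquad\text{for all }T\le\sigma^2e^D.$$

*The isotropic kernel, $B$, $\varepsilon$ and the algorithm may all depend on $R$.*

**Theorem 2.** *Let $\sigma\le1$ and $M=\sum_{j\le3n}\binom mj$. For Lebesgue-almost every $R$ and every $T$, there are a squared exponential kernel, $B$ and $\varepsilon$, depending on $R$ and $T$, such that $\mathcal F$ contains every objective of degree at most two with values in $[-1,1]$, and*

$$\mathcal R_T(\mathcal F)\le C\sqrt{MT\ln(NT)}.$$

The theorems have three consequences. First, if $\delta$ is fixed and $d/m$ stays in a compact subinterval of $(0,1)$, then $L$ is bounded. For large $m$, the regret is then linear for $\sigma^2N^c$ rounds, with a constant $c>0$.

Second, they locate the horizon at which a guarantee becomes possible. Take $\sigma=1$, and let $T^\star$ be the least $T$ at which some admissible class has regret below $T/6$. On the event of Theorem 1,

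$$\Big\lfloor\frac{m-d}{L^{36}}\Big\rfloor\ \le\ \ln T^\star\ \le\ 3(m-d)\ln\frac{em}{m-d}+C\ln m,$$

where $L=O(\delta^{-1}\ln m)$.

Third, tolerating misspecification does not help. A small $\varepsilon$ forces the RKHS ball to contain narrow bumps. A larger $\varepsilon$ permits a smaller ball, but it also conceals the tails of the wider bumps that remain. The rate in Lemma 2 is sharp enough to cover every value of $\varepsilon$ in this trade-off.

### 5.1 On Theorem 1

We say that $\mathcal F$ *contains needles* if there is a random pair $(h,A)$, with $h\in\mathcal F$ and $A\subseteq\mathcal C$, such that:

- $|h|\le1/3$ and $\min h=-1/3$;
- $|h|\le e^{-D}$ outside $A$;
- $\Pr(b\in A)\le e^{-D}$ for every $b\in\mathcal C$.

We will show that every admissible class contains needles. We begin with two standard descriptions of the RKHS. The second uses the Gaussian basis of Steinwart et al. [2006].

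**Lemma 3.** *Let $k$ be isotropic.*

*(a) If $\|g\|_k\le B$, then $g(x)=\int\mathbb E_\theta[\Gamma(s,\theta)e^{\mathrm i\sqrt s\langle\theta,x\rangle}]\,\nu(ds)$ for some $\Gamma$ with $\int\mathbb E_\theta|\Gamma|^2d\nu\le B^2$. Replacing $e^{\mathrm i\sqrt s\langle\theta,x\rangle}$ by its Taylor terms of degree less than $q$ has mean squared error over $\theta$ at most $(2es|x|^2/q)^q$.*

*(b) Let $P(y)=\sum_\beta P_\beta y^\beta$ be a real polynomial with $P(0)=1$. Let $\omega:[0,\infty)\to[0,1]$ be measurable, with $\omega(0)=0$ and $Z=\int\omega\,d\nu>0$. Suppose that*

$$\sum_\beta P_\beta^2\,\beta!\,s^{-|\beta|}\le1/\omega(s)\qquad\text{for }s>0.\tag{7}$$

*Then for every $x_0$ there is a function $g$ with $g(x_0)=1$, $|g(x)|\le|P(x-x_0)|$ and $\|g\|_k^2\le1/Z$.*

*Proof.* (a) The exponentials form a feature map for $k$. The mean squared Taylor remainder is at most $(s|x|^2)^q(2q-1)!!/q!^2\le(2es|x|^2/q)^q$.

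(b) With $y=x-x_0$, the functions $e^{-s|y|^2/2}s^{|\beta|/2}y^\beta/\sqrt{\beta!}$, indexed by $(s,\beta)$, form another feature map. Take

$$g(x)=P(y)\,Z^{-1}\int\omega(s)e^{-s|y|^2/2}\,\nu(ds).$$

By (7), its coefficients in this feature map have squared norm at most $Z^{-2}\int\omega\,d\nu=1/Z$. ∎

Call $d$ *large* if $d\ge m/(100\ln(3m))$, and *small* otherwise. If $d$ is large, then $m/d\le L$. In either case, the standard Gaussian bound gives $\|R\|^2\le9m/d$ with probability at least $1-e^{-m/2}$.

Let $U$ be as in Lemma 2. Put $U^{(1)}=z_1$. For $2\le p\le D$, let $U^{(p)}$ be the part of $U$ of degree less than $p$. For $1\le p\le D$, we then have

$$\mathbb E_b[U^{(p)}(b)b_1]=1,\qquad\mathbb E_b\,U^{(p)}(b)^2\le\rho^{1-p},\qquad\|U^{(p)}\|_\rho\le1.\tag{8}$$

By (2), the function $\widehat U_p(v)=\mathbb E_b[U^{(p)}(b)e^{\mathrm i\langle v,b\rangle}]$ is $O(|v|^p)$ on $V$. Define

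$$\Phi_p(s)=\mathbb E_\theta\big|\widehat U_p(\sqrt sR^\top\theta)\big|^2,\qquad\omega_p(s)=\Big(\frac{sm}{sm+2p}\Big)^p.$$

The next lemma bounds the response of the certificate at all lengthscales at once.

**Lemma 4.** *Let $d$ be large. With probability at least $1-\delta/2$, the conclusion of Lemma 2 holds, $\|R\|^2\le9L$, and $\Phi_p(s)\le\omega_p(s)/4$ for all $1\le p\le D$ and all $s\ge0$.*

*Proof.* Put $s_p=pL^2/m$.

*The range $s\ge s_p$.* We have $\Phi_p(s)=\mathbb E_{b,b'}[U^{(p)}(b)U^{(p)}(b')e^{-s|R(b-b')|^2/2}]$. By Cauchy–Schwarz and (8),

$$\Phi_p(s)\le\rho^{-p}\,\Xi_p^{1/2},\qquad\text{where }\Xi_p=\mathbb E_{b,b'}e^{-s_p|R(b-b')|^2}.$$

The inequality $|b-b'|^2\ge m$ fails with probability at most $e^{-m/8}$. Since $2pL^2\le d$,

$$\mathbb E\,\Xi_p\le e^{-m/8}+(1+2pL^2/d)^{-d/2}\le2e^{-pL^2/2}.$$

Except with probability $\delta/10$, we therefore have $\Xi_p\le e^{-pL^2/4}$ for every $p$. In that case $\Phi_p(s)\le2^{Lp}e^{-pL^2/8}\le8^{-p}\le\omega_p(s)/4$.

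*The range $s\le s_p$.* Let $\psi(x)=1+x^2/2+5x^4/24$. Then $\psi\ge1$ on $\mathbb R$ and $\psi(x)\cos x=1+O(x^6)$. Consider the entire function

$$F(v)=\widehat U_p(v)\prod_j\psi(v_j)=\sum_SU^{(p)}_S\prod_{j\in S}\mathrm i\,\psi(v_j)\sin v_j\prod_{j\notin S}\psi(v_j)\cos v_j.$$

Write $F=\sum_rF_r$, with $F_r$ homogeneous of degree $r$. The terms with $r<p$ vanish on $V$, so Minkowski's inequality gives

$$\Phi_p(s)\le(s/s_p)^pX_p^2,\qquad X_p=\sum_{r\ge p}\big(s_p^r\,\mathbb E_\theta|F_r(R^\top\theta)|^2\big)^{1/2}.\tag{9}$$

Condition on a space $V$ for which Lemma 2 holds, and fix $r\ge p$. We bound the corresponding summand in three steps.

(i) Let $v$ be standard Gaussian in $\mathbb R^m$. For complex $\xi$ with $|\xi|\le1$,

$$\mathbb E|\psi(\xi v_j)\sin(\xi v_j)|^2\le C|\xi|^2,\qquad\mathbb E|\psi(\xi v_j)\cos(\xi v_j)|^2\le1+C|\xi|^6.$$

Take $|\xi|^2=\zeta:=\min\{\rho,(p/m)^{1/3}\}/L$. The terms of $F(\xi v)$ for different $S$ are orthogonal by parity. Hence

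$$\mathbb E|F(\xi v)|^2\le e^{Cm\zeta^3}\|U^{(p)}\|_\rho^2\le2^p.$$

Averaging over the argument of $\xi$ and using Parseval's identity, we get $\mathbb E|F_r(v)|^2\le(2/\zeta)^r$.

(ii) Write $v=v_V+v_\perp$, and expand $F_r$ in orthonormal Hermite polynomials of the $n$-dimensional vector $v_\perp$. At the origin these polynomials are at most $1$ in absolute value, and they vanish unless all their indices are even. By Cauchy–Schwarz,

$$\mathbb E|F_r(v_V)|^2\le\binom{n+\lfloor r/2\rfloor}{\lfloor r/2\rfloor}\mathbb E|F_r(v)|^2\le(9n/p)^{r/2}\,\mathbb E|F_r(v)|^2.$$

(iii) Given $V$, the law of $R$ is invariant under rotations of $V$. The direction of $R^\top\theta$ is therefore uniform in $V$, even conditionally on $\theta$, $\|R\|$ and $|R^\top\theta|$. On the event $E=\{\|R\|^2\le9L\}$ we have $|R^\top\theta|^2\le9L|\theta|^2$. Since $|\theta|$ and $|v_V|$ have the same law, homogeneity gives

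$$\mathbb E\big[\mathbf 1_E|F_r(R^\top\theta)|^2\mid V\big]\le(9L)^r\,\mathbb E|F_r(v_V)|^2.$$

Together, these steps show that $\mathbb E[\mathbf 1_E\,s_p^r|F_r(R^\top\theta)|^2\mid V]\le Q^r$, where

$$Q=\frac{54Ls_p}{\zeta}\sqrt{\frac np}\le54L^4\max\Big\{L^2\Big(\frac pn\Big)^{1/2},\Big(\frac pn\Big)^{1/6}\Big\}\le\frac{54}{L^2}.$$

The last inequality uses $p\le n/L^{36}$. It follows that $\mathbb E[\mathbf 1_EX_p\mid V]\le2(8/L)^p$. By Markov's inequality, the probability that $E$ holds and some $X_p$ exceeds $4^{-p}$ is at most $128/L\le\delta/10$.

For $s\le s_p$ we have $\omega_p(s)\ge(s/(2s_p))^p$, so (9) gives the stated bound. The failure probabilities sum to at most $3\delta/10+e^{-m/2}\le\delta/2$. ∎

**Lemma 5.** *Let $d$ be large. With probability at least $1-\delta$, every admissible class with $\varepsilon\le1/2$ contains needles.*

*Proof.* Assume the event of Lemma 4. Assume also that $|Rb|^2\ge m/2$ for at least half of all $b$. By a chi-squared tail bound and Markov's inequality, the latter fails with probability at most $2e^{-d/16}\le\delta/2$.

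Let $p$ be the largest integer in $[1,D]$ with $\varepsilon\le\rho^{(p-1)/2}/2$. By admissibility, some $g_1$ with $\|g_1\|_k\le B$ satisfies $|g_1(Rb)-b_1|\le\varepsilon$ for all $b$. By (8), we have $\mathbb E_b[U^{(p)}(b)g_1(Rb)]\ge1/2$. Lemma 3(a), Cauchy–Schwarz and Lemma 4 now give

$$\frac14\le B^2\int\Phi_p\,d\nu\le\frac{B^2}4\int\omega_p\,d\nu.\tag{10}$$

Choose $b'$ uniformly among the inputs with $|Rb'|^2\ge m/2$, and put $x_0=Rb'$. For $P(y)=(1+\langle x_0,y\rangle/|x_0|^2)^p$, the left side of (7) is

$$\sum_j\binom pj^2\frac{j!}{(s|x_0|^2)^j}\le\Big(1+\frac p{s|x_0|^2}\Big)^p\le\frac1{\omega_p(s)}.$$

By (10) and Lemma 3(b), there is a function $g$ with

$$\|g\|_k\le B,\qquad g(x_0)=1,\qquad|g(x)|\le\big(|\langle x_0,x\rangle|/|x_0|^2\big)^p.$$

Put $\eta=\sqrt\rho/2$ and $A=\{b:|\langle x_0,Rb\rangle|>\eta m/2\}$. Outside $A$ we have $|g(Rb)|\le\eta^p$. For fixed $b$, we have $\langle x_0,Rb\rangle=\langle b',R^\top Rb\rangle$ and $|R^\top Rb|^2\le81L^2m$. Hoeffding's inequality, with a factor two for the restriction on $b'$, yields

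$$\Pr(b\in A)\le4\exp\big(-n/(2592L^4)\big)\le e^{-D}.$$

Multiply $g(Rb)$ by a scalar of absolute value at most $1/3$ to obtain a function $h_0$ with $|h_0|\le1/3$ and $\min h_0=-1/3$. This minimum is attained in $A$.

If $p=D$, take $h=h_0$, which is at most $\eta^D\le e^{-D}$ in absolute value outside $A$. If $p<D$, the maximality of $p$ gives $\varepsilon>\rho^{p/2}/2\ge\eta^p$. Then $h=h_0\mathbf 1_A$ belongs to $\mathcal F$ and has the required properties. ∎

For small $d$ we count sign patterns instead, as in the sign-rank argument of Alon et al. [1985]. Warren's theorem [1968] states that $m\ge d$ real polynomials of degree at most $q$ on $\mathbb R^d$ realize at most $(4eqm/d)^d$ sign vectors in $\{-1,1\}^m$.

**Lemma 6.** *Let $d$ be small. With probability at least $1-\delta$, every admissible class with $\varepsilon\le1/2$ contains needles.*

*Proof.* Put $p=\lfloor2^{m/(4d)}\rfloor$, $\xi=p^{-1/4}$ and $\Delta=6m$. Then $p\ge\max\{m^{17},2^{m/(5d)}\}$.

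Fix a set $\mathcal C_0$ of $\lceil e^D\rceil$ inputs. For $b\ne b'$, the chi-squared lower tail gives

$$\Pr(|R(b-b')|\le\xi)\le(e\xi^2/4)^{d/2}\le2^{-m/20}.$$

With probability at least $1-\delta$, the images of $\mathcal C_0$ are therefore more than $\xi$ apart, and $|Rb|\le\Delta/2$ for every $b\in\mathcal C$. Assume this event.

Write $u=s\Delta^2$, and let $\omega(s)=(u/(u+3p))^{2p}$ and $Z=\int\omega\,d\nu$. We claim that $B^2Z\ge1/8$.

Set $q=66p^2$. If $u\ge9p^2$, then $\omega(s)\ge1/2$. If $u<9p^2$, then

$$(2eu/q)^q\le\big(u/(12p^2)\big)^{2p}\le\omega(s).$$

In the representation of Lemma 3(a), discard the first range of $s$, and use the Taylor terms of degree less than $q$ in the second. By Cauchy–Schwarz, every $g$ with $\|g\|_k\le B$ is within $\sqrt{2B^2Z}$ of a real polynomial of degree less than $q$, uniformly on $|x|\le\Delta$.

If $B^2Z<1/8$, admissibility would give such polynomials $P_1,\dots,P_m$ with $|P_j(Rb)-b_j|<1$ for all $b$ and $j$. They would realize all $2^m$ sign vectors. Warren's theorem allows at most $(718m)^d2^{m/2}<2^m$, which proves the claim.

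Now take $P(y)=(1-|y|^2/\Delta^2)^p$. Let $(d/2)_j$ denote the rising factorial, which is at most $(2p)^j$ for $j\le p$. The left side of (7) equals

$$\sum_j\binom pj^2\frac{4^jj!\,(d/2)_j}{u^{2j}}\le\Big(1+\frac{8p^2}{u^2}\Big)^p\le\frac1{\omega(s)}.$$

Choose $x_0$ uniformly from the images of $\mathcal C_0$. Lemma 3(b) gives a function $g$ with $\|g\|_k\le3B$, $g(x_0)=1$ and $|g(Rb)|\le1$. Thus $h(b)=-g(Rb)/3$ belongs to $\mathcal F$ and has minimum $-1/3$.

The sets $A=\{b:|Rb-x_0|\le\xi/2\}$ are disjoint for different $x_0$, so $\Pr(b\in A)\le e^{-D}$. Outside $A$ we have $|h|\le\exp(-\sqrt p/(144m^2))\le e^{-D}$. ∎

*Proof of Theorem 1.* If $\varepsilon>1/2$, then $\mathcal F$ contains $-\frac13\mathbf 1_{\{b'\}}$ for every $b'$, and a uniform choice of $b'$ gives needles. Together with Lemmas 5 and 6, this shows that, with probability at least $1-\delta$, all admissible classes contain needles.

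Fix such a class and an algorithm. Let $\mathbb P_h$ and $\mathbb P_0$ be the laws of its history under the objectives $h$ and $0$. Averaging over $(h,A)$, we get

$$\mathbb E\,\mathrm{KL}(\mathbb P_0\|\mathbb P_h)\le\frac T{2\sigma^2}\Big(\frac{e^{-D}}9+e^{-2D}\Big)\le\frac18.$$

By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$. Under $\mathbb P_0$, the expected fraction of queries in $A$, averaged over $(h,A)$, is at most $e^{-D}$. Under $\mathbb P_h$ it is therefore at most $e^{-D}+1/4\le0.3$.

Each query outside $A$ has regret at least $1/3-e^{-D}\ge0.28$. The expected regret, averaged over $h$, is at least $0.7\cdot0.28\,T\ge T/6$. ∎

### 5.2 On Theorem 2

We use Proposition 5.1 of Lattimore et al. [2020]. Suppose that the mean rewards of $N$ actions have range at most one and lie within uniform distance $\varepsilon'$ of a known $M$-dimensional linear space. If the noise is $1$-subgaussian, phased elimination has expected regret at most

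$$C\big(\sqrt{MT\ln(NT)}+\varepsilon'T\sqrt M\ln T\big).\tag{11}$$

We apply this to the rewards $-f/2$. The kernel is taken near its flat limit, where it behaves like a polynomial model [Driscoll and Fornberg, 2002].

*Proof of Theorem 2.* If $3n\ge m$, then $M=N$. Take $\varepsilon=1$ and apply (11) to the space of all functions on $\mathcal C$, with $\varepsilon'=0$.

Otherwise, Lemma 1(a) writes every bounded quadratic objective as $f(b)=P_f(Rb)$, with $\deg P_f\le3n$. We can choose $P_f$ linearly in $f$, so its coefficients are bounded uniformly over $|f|\le1$. Below, $C_R$ denotes constants that depend only on $R$.

Take $k(x,x')=e^{-s|x-x'|^2/2}$ with $s\le1$. By the feature map in Lemma 3(b), the function $e^{-s|x|^2/2}P_f(x)$ has norm at most $B:=C_Rs^{-3n/2}$. On the embedded cube it is within $\varepsilon:=C_Rs$ of $f$. Hence $\mathcal F$ contains all the required objectives.

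Conversely, apply Lemma 3(a) with $q=3n+1$. On the embedded cube, every function of norm at most $B$ is within $C_R\sqrt s$ of a polynomial of degree at most $3n$. Every member of $\mathcal F$ is thus within $\varepsilon'=C_R\sqrt s$ of the multilinear polynomials in $b$ of degree at most $3n$, which form a space of dimension $M$. For sufficiently small $s$, the first term of (11) dominates. ∎

## 6 Discussion

**The source of the cost.** Neither the latent dimension nor the number of embedded points explains Theorem 1. Divide the bits into blocks of a fixed size $r$, and map each block to one coordinate with weights $1,2,\dots,2^{r-1}$. This map is injective and has $d=m/r$. Each bit is a polynomial of degree less than $2^r$ in its latent coordinate. The proof of Theorem 2 then gives regret $\mathrm{poly}(m)\sqrt{T\ln(NT)}$ for a class containing all bounded quadratic objectives. At the same $d$, with $r\ge2$, a Gaussian map needs $N^{\Omega(1)}$ rounds. The cost comes from mixing all the bits together, which makes every polynomial left inverse have high degree.

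**Meaning of the lower bound.** Theorem 1 concerns the worst case over the model class. It rules out useful guarantees that rest only on an RKHS norm bound and a uniform misspecification level. It does not say that a given algorithm fails on each individual objective, and so it does not contradict the experiments of Kim et al. [2022]. Its constants are also far too large to apply at the sizes of those experiments.

**Other matrices and kernels.** Lemma 1 and Theorem 2 hold for any matrix with a density, including one with uniformly distributed entries. Theorem 1 uses the rotation invariance of Gaussian matrices, and we have not proved it for other entry distributions. It also does not cover a separate lengthscale for each latent coordinate, or a matrix that is redrawn during the run.

**Regret bound.** When $d/m$ stays away from $0$ and $1$, the two theorems determine $\ln T^\star$ up to a constant factor. In the other regimes a polylogarithmic gap remains. We have not tried to optimize the power $36$.

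## 7 Conclusion

For a Gaussian random mapping and an isotropic kernel, a model that can express single bits already contains objectives that are hard to optimize. Up to logarithmic factors in the exponent, a nontrivial minimax guarantee requires a horizon exponential in $m-d$, and such a horizon suffices. In this setting, removing any fixed fraction of the dimensions restores the combinatorial explosion.

## References

- N. Alon, P. Frankl, and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.
- R. Baptista and M. Poloczek. Bayesian optimization of combinatorial structures. *ICML*, 2018.
- I. Bogunovic and A. Krause. Misspecified Gaussian process bandit optimization. *NeurIPS*, 2021. arXiv:2111.05008.
- A. Deshwal, S. Ament, M. Balandat, E. Bakshy, J. R. Doppa, and D. Eriksson. Bayesian optimization over high-dimensional combinatorial spaces via dictionary-based embeddings. *AISTATS*, 2023. arXiv:2303.01774.
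- D. L. Donoho and J. Tanner. Counting the faces of randomly-projected hypercubes and orthants, with applications. *Discrete & Computational Geometry*, 2010.
- T. A. Driscoll and B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Computers & Mathematics with Applications*, 2002.
- S. S. Du, S. M. Kakade, R. Wang, and L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
- D. Fu, C. Jones, Y. Sohn, and A. S. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830, 2026.
- O. Holtz and A. Ron. Zonotopal algebra. *Advances in Mathematics*, 2011.
- J. Kim, S. Choi, and M. Cho. Combinatorial Bayesian optimization with random mapping functions to convex polytopes. *UAI*, 2022. arXiv:2011.13094.
- T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020. arXiv:1911.07676.
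- C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
- C. Oh, J. Tomczak, E. Gavves, and M. Welling. Combinatorial Bayesian optimization using the graph Cartesian product. *NeurIPS*, 2019.
- A. Postnikov, B. Shapiro, and M. Shapiro. Algebras of curvature forms on homogeneous manifolds. *AMS Translations, Series 2*, 1999.
- J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.
- I. J. Schoenberg. Metric spaces and completely monotone functions. *Annals of Mathematics*, 1938.
- Y. Sohn and A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. *STOC*, 2025.
- N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.
- I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 2006.
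- Z. Wang, F. Hutter, M. Zoghi, D. Matheson, and N. de Freitas. Bayesian optimization in a billion dimensions via random embeddings. *JAIR*, 2016.
- H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 1968.
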